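\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\KK}{\mathscr{K}}
\newcommand{\ran}{\mathscr{R}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\wtd}{\widetilde}
\newcommand{\wht}{\widehat}
\newcommand{\bjbdp}{\textsc{bjbdp}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Identification of Matrix Joint Block Diagonalization\\ from Uniqueness Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
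\maketitle

\begin{abstract}
In the blind joint block diagonalization problem (\bjbdp), noisy copies of matrices $C_i=A\Sigma_iA^\top$ are observed, and both $A$ and the finest common block structure of the $\Sigma_i$ are to be recovered. The identification theorem of Cai and Li requires a unique solution and, in addition, that a linear system attached to each block have only scalar solutions. Their algorithm needs the global minimizer of a nonconvex problem. We prove that uniqueness alone suffices. A deterministic algorithm, given the data and an upper bound on the noise, finds the rank of $A$, the block sizes and the diagonalizer. Its running time is polynomial in the dimensions and the condition number of $A$. Relative to the two moduli of the problem, it tolerates an inverse polynomial amount of arbitrary noise. Its error is linear in the noise, with explicit constants, whatever Jordan structure the blocks have. The main tool is a reweighted least squares iteration that lifts idempotents stably through an unknown nilpotent ideal.
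\end{abstract}

\section{Introduction}

Joint block diagonalization brings several matrices to a common block diagonal form by one congruence. It is a standard step in independent subspace analysis, where each block represents a group of dependent sources. The matrices are estimated from data and the groups are seldom known, so one needs to know when the blocks can be recovered from inexact input. We state this question, show on a small example what the existing answer leaves out, and then describe the new result.

\subsection{Problem Statement}

We follow the formulation of Cai and Li~\cite{CL}. For a set $\mathcal{D}=\{D_i\}_{i=1}^m$ of square matrices, $\underline{D}$ is the matrix obtained by stacking $D_1,D_1^\top,\dots,D_m,D_m^\top$ vertically.

\begin{definition}
A \emph{partition} $\tau_p=(p_1,\dots,p_\ell)$ is a list of positive integers with sum $p$. A matrix of order $p$ is \emph{$\tau_p$-block diagonal} if it is block diagonal with blocks of orders $p_1,\dots,p_\ell$. We write $I^{(j)}$ for the one whose $j$th block is $I_{p_j}$ and whose other blocks vanish.
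\end{definition}

\noindent{\bf The blind problem.}\quad
Let $\mathcal{C}=\{C_i\}_{i=1}^m\subset\R^{d\times d}$ and $p=\operatorname{rank}\underline{C}\ge1$. A \emph{solution} of the \bjbdp\ is a pair $(\tau_p,A)$, with $A=[A_1,\dots,A_\ell]$ of full column rank and $A_j\in\R^{d\times p_j}$, such that
\begin{equation}\label{model}
C_i=A\Sigma_iA^\top,\qquad \Sigma_i\ \text{is $\tau_p$-block diagonal},\qquad 1\le i\le m,
\end{equation}
and $\ell$ is as large as possible. The choice of $p$ rules out padding with zero blocks.

\medskip
\noindent{\bf Uniqueness.}\quad
The solution is \emph{unique} if all solutions have the same column spaces $\ran(A_1),\dots,\ran(A_\ell)$, up to order. Otherwise even exact data do not determine these spaces.

\medskip
\noindent{\bf Identification.}\quad
From $\wtd C_i=C_i+E_i$ and a number $\delta\ge\|\underline{E}\|_2$, we wish to find $\tau_p$ up to order and to approximate each $\ran(A_j)$. Nothing else is assumed about the $E_i$.

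\subsection{Symmetric Pairs: A Case Study}\label{sec:case}

Algebraic methods for the \bjbdp\ use the linear map and the null space
\[
\LL(\mathcal{D})X=(D_iX-X^\top D_i)_{i=1}^m,\qquad \N(\mathcal{D})=\{X:\LL(\mathcal{D})X=0\}.
\]
The identification theorem \cite[Theorem 2.8]{CL} assumes that the solution is unique and that the diagonal blocks $\Sigma_i^{(jj)}$ satisfy
\begin{equation}\label{scalar}
\N\big(\{\Sigma_i^{(jj)}\}_{i=1}^m\big)=\R I_{p_j},\qquad 1\le j\le\ell. \tag{S}
\end{equation}

Take two symmetric matrices with $C_1$ nonsingular, and suppose that $M=C_1^{-1}C_2$ has simple eigenvalues. Every element of $\N(\mathcal{C})$ commutes with $M$, and it follows that $\N(\mathcal{C})$ consists of the real polynomials in $M$. The solution is unique, with one block for each real eigenvalue and one for each conjugate pair. A single conjugate pair violates \eqref{scalar}. Thus \eqref{scalar} fails on a nonempty open set of symmetric pairs.

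The method of \cite{CL} can break down on such input. On exact data with $d=p$, it minimizes $\tr X^4$ over $X\in\N(\mathcal{C})$ subject to $\tr X=0$ and $\tr X^2=p$. Let
\[
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad C_1=\diag(1,-1,1,-1),\qquad C_2=C_1\diag(\Omega,2\Omega).
\]
If $a^2-b^2=1$, then $X=\diag(aI+b\Omega,-aI+b\Omega)$ is feasible, and $\tr X^4=4-16a^2b^2$ is unbounded below. Removing \eqref{scalar} therefore calls for a different algorithm. Nilpotent elements of $\N(\mathcal{C})$ are a further obstacle, because they can make eigenvalues exponentially sensitive to noise; see Section~\ref{sec:ex}.

\subsection{A Short Review and the Present Contribution}

Maehara and Murota~\cite{MM} treated orthogonal diagonalizers through an approximate commutant. For general diagonalizers, Cai and Liu~\cite{CLiu} characterized uniqueness through $\N(\mathcal{C})$, solved the exact problem by decomposing a generic element of it, and introduced the near-null space used below. The Jordan algebra structure of this space is used by Wilson~\cite{W} and by Fang, Huang and Huang~\cite{FHH}. Algebras with exactly known entries can be decomposed by the methods of \cite{FR,E}.

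For noisy data, Cai and R.-C.~Li~\cite{CRL} bound the error of a given approximate diagonalizer under \eqref{scalar}. The closest result is \cite[Theorem 2.8]{CL}. Besides \eqref{scalar}, it assumes that $p$ has been found correctly, and the constants in its noise condition and error bound are defined, in its proof, from the computed output. Chandra et al.~\cite{CGKMS} give a robust algorithm for the related problem of vector space decomposition. It is designed for adjoint algebras consisting of blockwise scalings, which is the analogue of \eqref{scalar}. He and Kressner~\cite{HK} analyze a randomized method for blocks of order one. We know of no polynomial noise guarantee that covers all unique solutions.

Theorem~\ref{thm:main} gives such a guarantee. It drops \eqref{scalar} and the assumption on $p$, and it replaces global optimization by polynomially many steps of linear algebra. Its noise condition involves only the unperturbed problem. Its error bound also has a better dependence on the dimensions than that of \cite{CL}; see Remark~\ref{rem:compare}.

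The plan, to find idempotents modulo the radical and then lift them, is classical in exact algebra. So are Dickson's description of the radical by the trace form and Hermite's use of its signature for counting. Trace matrices were applied to inexact polynomial systems in \cite{JRS}. We also use a standard rational approximation of the sign function~\cite{KL}, and we enclose an unknown in successive ellipsoids as in set-membership estimation~\cite{S}. The new point is that both stages of the plan can be carried out with only a polynomial loss of accuracy, without computing the radical (Theorems~\ref{thm:sign} and~\ref{thm:lift}).

Section~\ref{sec:main} contains the algorithms and the theorems, Section~\ref{sec:ex} two examples, and Section~\ref{sec:con} some closing comments. The proofs are in the appendix.

\medskip
\noindent{\bf Notation.}
The norm $\|\cdot\|$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$ and distance $\dist$. The operator norm of a matrix, or of a linear map between Euclidean spaces, is $\|\cdot\|_2$. We put $X\circ Y=(XY+YX)/2$. For subspaces, $\mathscr{U}\circ\mathscr{V}$ is the span of all such products. The spectral projector of $X$ for the eigenvalues with real part greater than $c$ is $\Lambda_c(X)$, and $\Lambda=\Lambda_{1/2}$. For real $X$ it is a real polynomial in $X$. Arithmetic is exact, and singular value and Schur decompositions count as basic operations.

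\section{Main Results}\label{sec:main}

Throughout, $(\tau_p,A)$ is the unique solution for $\mathcal{C}$, normalized by $A_j^\top A_j=I_{p_j}$. Put
\[
\sigma=\sigma_{\min}(A),\qquad \kappa=\|A\|_2/\sigma,\qquad \epsilon=\|\underline{E}\|_2\le\delta .
\]
The normalization gives $\sigma\le1\le\|A\|_2\le\min\{\kappa,\sqrt\ell\}$. The next two quantities are those of \cite{CRL,CL}.

\begin{definition}
The \emph{modulus of irreducibility} $\omega_{\rm ir}$ is the least nonzero singular value of $\LL(\{\Sigma_i\})$ on the $\tau_p$-block diagonal matrices, or $\infty$ if there is none. The \emph{modulus of nonequivalence} $\omega_{\rm neq}$ is its least singular value on the matrices whose diagonal blocks vanish. For $\ell=1$ we set $\omega_{\rm neq}=\sigma_{\min}(\underline{\Sigma})$.
\end{definition}

Both moduli are positive for every unique solution (Lemma~\ref{lem:uniq}). We measure the noise by
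\[
\rho=\frac{\delta}{\sigma^2\min\{\omega_{\rm ir},\omega_{\rm neq}\}},\qquad
\rho_0=\frac{\epsilon}{\sigma^2\omega_{\rm neq}}\le\rho,
\]
and assume from now on that
\begin{equation}\label{small}
1500\,\kappa^3\ell^{3/2}p^{1/2}\rho\le1 .
\end{equation}

\subsection{Identification of $\ran(A)$}

As in \cite{CL}, a truncated singular value decomposition reduces the order from $d$ to $p$. Condition \eqref{small} already determines where to truncate.

\begin{theorem}\label{thm:range}
Exactly $p$ singular values of $\underline{\wtd C}$ exceed $\delta$. If the columns of $\wtd V\in\R^{d\times p}$ are corresponding orthonormal right singular vectors, then
\[
\|(I-\wtd V\wtd V^\top)x\|\le2\rho_0\|x\|\qquad\text{for all }x\in\ran(A).
\]
The matrix $Z=\wtd V^\top A$ satisfies $\sigma_{\min}(Z)\ge\sigma/1.01$, and its condition number $\chi$ is at most $1.01\kappa$.
\end{theorem}

\subsection{Identification of the Block Diagonal Structure}

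The computable set $\wtd{\mathcal{B}}=\{\wtd B_i\}=\{\wtd V^\top\wtd C_i\wtd V\}$ is a perturbation of $\mathcal{B}=\{Z\Sigma_iZ^\top\}$. For the analysis only, we write
\[
X^\sharp=Z^\top XZ^{-\top},\qquad \|X\|_Z=\|X^\sharp\|,\qquad
\off(X)=\Big\|X^\sharp-\sum_jI^{(j)}X^\sharp I^{(j)}\Big\| .
\]
Thus $\chi^{-1}\|X\|\le\|X\|_Z\le\chi\|X\|$. The matrices to be found are $P_j=Z^{-\top}I^{(j)}Z^\top$, since $\ran(P_j^\top)=\ran(\wtd V^\top A_j)$. Let $\PP$ be their span. A sum of some of the $P_j$, possibly none, is a \emph{block idempotent}.

\subsubsection{The Noiseless Case}

Let $\N=\N(\mathcal{B})$, let $\Pi$ be the orthogonal projector of $\R^{p\times p}$ onto $\N$, and put $TX=\Pi\big((\Pi X)^\top\big)$. The operator $T$ is self-adjoint, and $\langle X,TY\rangle=\tr(XY)$ for $X,Y\in\N$. With $a_j(X)=\tr(P_jX)/p_j$, define
\begin{gather*}
\N_0=\{X\in\N:a_1(X)=\dots=a_\ell(X)=0\},\\
\N_1=\{X\in\N:TX=0\},\qquad \N_{k+1}=\N_1\circ\N_k\quad(k\ge1).
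\end{gather*}

\begin{theorem}\label{thm:structure}
{\bf (I)} The space $\N$ is closed under $\circ$. Each $P_j$ lies in $\N$ and commutes with its elements, and the idempotents of $\N$ are the block idempotents. For $X\in\N$, the matrix $X^\sharp$ is block diagonal, and the spectrum of its $j$th block is $\{a_j(X)\pm\mathrm{i}b_j(X)\}$ for some $b_j(X)\ge0$.

{\bf (II)} We have $\N\circ\N_1\subset\N_1$, and $W^2+\sum_jb_j(W)^2P_j\in\N_1$ for $W\in\N_0$. In particular $\N_0\circ\N_0\subset\PP+\N_1$. For $k\ge1$ we have $P_j\N_k\subset\N_k\subset\N_1\subset\N_0$. Moreover $\N_p=\{0\}$.

{\bf (III)} The operator $T$ has exactly $\ell$ positive eigenvalues, each at least $\chi^{-2}$. If $X\in\N$ has eigenvalues $\lambda_1,\dots,\lambda_p$, then $\tr X^2\le\sum_jp_ja_j(X)^2$ and $\|TX\|^2\le\sum_i|\lambda_i|^2$.
\end{theorem}

Condition \eqref{scalar} says that $\N=\PP$, or equivalently $\dim\N=\ell$. In general $T$ can have negative eigenvalues arbitrarily close to zero, so we cannot expect to compute the radical $\N_1$ from noisy data. None of the spaces $\N_k$ appears in the algorithms.

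\subsubsection{The Noisy Case}

Let $\wtd\N$ be spanned by the right singular vectors of $\LL(\wtd{\mathcal{B}})$ with singular values at most $2\delta$. Let $\wtd\Pi$ be its orthogonal projector, and put $\wtd TX=\wtd\Pi\big((\wtd\Pi X)^\top\big)$. Let $\tilde\gamma$ be the least singular value above $2\delta$, or $\infty$ if there is none. Set
\[
\hat\eta=2\delta/\tilde\gamma,\qquad \eta=8\chi\rho,\qquad g=(\chi p^{1/2}\ell^{3/2})^{-1}.
\]
Of these three numbers, only $\hat\eta$ is used in computation.

\begin{theorem}\label{thm:count}
{\bf (I)} We have $\dim\wtd\N=\dim\N$, $\|\wtd\Pi-\Pi\|_2\le\hat\eta\le\eta$ and $\|\wtd T-T\|_2\le2\hat\eta$. For each $X\in\wtd\N$ there is $X^\flat\in\N$ such that $a_j(X^\flat)=a_j(X)$ for all $j$ and
\begin{equation}\label{near}
\|X-X^\flat\|_Z\le8\rho\|X\|,\qquad \off(X)\le8\rho_0\|X\| .
\end{equation}

{\bf (II)} Exactly $\ell$ eigenvalues of $\wtd T$ exceed $2\hat\eta$. Let $X_1,\dots,X_\ell\in\wtd\N$ be corresponding orthonormal eigenvectors. For any $j\ne k$ there are an index $t$ and an open interval of length $g$, lying between $a_j(X_t)$ and $a_k(X_t)$, that contains none of $a_1(X_t),\dots,a_\ell(X_t)$.
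\end{theorem}

It is tempting to compute $\Lambda_c(X_t)$ for $c$ in such an interval. However, the resolvent of $X_t^\flat$ may be exponentially large there. Modulo $\N_1$ it has a representative of polynomial size, and Algorithm~\ref{alg:sign} looks for one by regularized least squares. All operators are extended complex linearly. The integer parameter $K$ is called \emph{admissible} if
\begin{equation}\label{adm}
K\ge100p\chi\qquad\text{and}\qquad 340\eta\le K^{-23}.
\end{equation}

\begin{algorithm}[H]
\caption{Splitting Modulo the Radical}\label{alg:sign}
\begin{algorithmic}[1]
\State {\bf Input:} $X$, $c$, $K$. Put $M=X-cI$ and $n=K^3$.
\State For each $\zeta$ with $\zeta^n=1$, put $D=(I+M)-\zeta(I-M)$, and let $Y_\zeta\in\mathbb{C}^{p\times p}$ minimize
\[
\big\|\wtd T\big(D(\wtd\Pi Y)D-D(I+M)\big)\big\|^2+K^{-46}\|Y\|^2 .
\]
\State {\bf Output:} the entrywise real part $\bar Y$ of $\frac1n\sum_\zeta Y_\zeta$.
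\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sign}
Let $K$ be admissible, $X\in\wtd\N$, $\|X\|=1$ and $c\in[-2,2]$. Suppose that $|a_j(X)-c|\ge g/4$ for all $j$, and let $P$ be the sum of the $P_j$ with $a_j(X)>c$. Then Algorithm~\ref{alg:sign} returns $\bar Y$ with $\|\wtd T(\bar Y-P)\|\le K^{-10}/2$.
\end{theorem}

The matrix $\bar Y$ may still be far from $P$. To correct it we use the identity
\begin{equation}\label{identity}
P-2Y\circ P+Y^2=(P-Y)^2 .
\end{equation}
The left side is affine in $P$. If $P-Y$ lies in a known ellipsoid, the right side lies in another known ellipsoid, and we obtain a new convex constraint on $P$. Algorithm~\ref{alg:lift} repeats this step $p$ times.

\begin{algorithm}[H]
\caption{Lifting by Reweighted Least Squares}\label{alg:lift}
\begin{algorithmic}[1]
\State {\bf Input:} $\bar Y$, $K$. Put $\theta=K^{-10}$ and, for $Y\in\R^{p\times p}$,
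\[
f_0(Y)=K^{-2}\|Y\|^2+\theta^{-2}\|Y-\wtd\Pi Y\|^2+\theta^{-2}\|\wtd T(Y-\bar Y)\|^2 .
\]
\For{$t=0,\dots,p-1$}
\State Find the minimizer $Y_t$ of $f_t$, and write $f_t(Y_t+\Delta)=f_t(Y_t)+q_t(\Delta)$.
\State Choose a basis $H_1,\dots,H_{p^2}$ that is orthonormal for the quadratic form $q_t$.
\State Put $f_{t+1}(Y)=f_0(Y)+\frac12\psi_t(Y-2Y_t\circ Y+Y_t^2)$, where
\[
\psi_t(R)=\min_{w}\Big\{\sum_{a,b}w_{ab}^2+\theta^{-2}\Big\|R-\sum_{a,b}w_{ab}H_a\circ H_b\Big\|^2\Big\}.
\]
\EndFor
\State {\bf Output:} the minimizer $Y_p$ of $f_p$.
\end{algorithmic}
\end{algorithm}

Here $\psi_t$ is the quadratic form with matrix $(\theta^2I+\sum_{a,b}v_{ab}v_{ab}^\top)^{-1}$, where $v_{ab}=\operatorname{vec}(H_a\circ H_b)$. Each $f_t$ is therefore a strictly convex quadratic function, and is minimized by solving one linear system.

\begin{theorem}\label{thm:lift}
Let $K$ be admissible, and let $P$ be a block idempotent with $\|\wtd T(\bar Y-P)\|\le K^{-10}/2$. Then Algorithm~\ref{alg:lift} returns $Y_p$ with $\|Y_p-P\|\le K^{-2}$.
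\end{theorem}

It remains to combine the splittings. Let $\hat\ell$ be the number of eigenvalues of $\wtd T$ above $2\hat\eta$. We generate a sequence of idempotents, called \emph{candidates}, by one of two rules.

\medskip
\noindent{\bf (R1)} If $\dim\wtd\N=\hat\ell$, consider for every $t\le\hat\ell$ the gaps between consecutive distinct real parts of the eigenvalues of $X_t$. A gap with midpoint $c$ gives the candidate $\Lambda_c(X_t)$. List all these candidates by decreasing gap length.

\medskip
\noindent{\bf (R2)} Otherwise, take $K=1,2,4,\dots$ in turn. For every $t\le\hat\ell$ and $c\in K^{-2}\mathbb{Z}\cap[-2,2]$, run Algorithm~\ref{alg:sign} on $(X_t,c,K)$, pass the result to Algorithm~\ref{alg:lift}, and put $X=\wtd\Pi Y_p$. If
\begin{equation}\label{test}
\|X\|\le K\qquad\text{and}\qquad\|X^2-X\|\le1/8,
\end{equation}
then $\Lambda(X)$ is the next candidate.

\begin{algorithm}[H]
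\caption{\bjbdp\ via Splitting and Lifting}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} $\{\wtd C_i\}_{i=1}^m$ and $\delta$.
\State Compute $\wtd V$, $\wtd{\mathcal{B}}$, $\wtd\Pi$, $\wtd T$, $\hat\ell$ and $X_1,\dots,X_{\hat\ell}$. Start with the list $(I_p)$.
\While{the list has fewer than $\hat\ell$ members}
\State Take the next candidate $Q$.
\State For each current member $F$, compute $\Lambda(\wtd\Pi(FQ))$ and $\Lambda(\wtd\Pi(F-FQ))$.
\State Whenever both are nonzero, replace $F$ by these two matrices.
\EndWhile
\State For the members $F_j$, let $\wht Z_j$ be an orthonormal basis matrix of $\ran(F_j^\top)$. Put $\wht Z=[\wht Z_1,\dots,\wht Z_{\hat\ell}]$, and let $\hat\tau_p$ list the widths of these blocks.
\State Let $\wht\Pi$ project orthogonally onto the span of the right singular vectors of $\LL(\{\wht Z^{-1}\wtd B_i\wht Z^{-\top}\})$ for its $\dim\wtd\N$ smallest singular values.
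\State With $I^{(j)}$ formed from $\hat\tau_p$, put $\wht F_j=\Lambda(\wht\Pi I^{(j)})$. Let $\wht A_j$ be an orthonormal basis matrix of $\ran(\wtd V\wht Z\wht F_j^\top)$.
\State {\bf Output:} $\hat\tau_p$ and $\wht A=[\wht A_1,\dots,\wht A_{\hat\ell}]$.
\end{algorithmic}
\end{algorithm}

We can now state the main theorem. Since $\ell\le p$, its condition (a) implies \eqref{small}.

\begin{theorem}\label{thm:main}
Let the \bjbdp\ for $\mathcal{C}$ have a unique solution $(\tau_p,A)$, with $A_j^\top A_j=I_{p_j}$, and let $\|\underline{E}\|_2\le\delta$. Suppose that either
\[
\text{\rm(a)}\quad\rho\le(250\,p\kappa)^{-24},\qquad\text{or}\qquad
\text{\rm(b)}\quad\text{\eqref{scalar} and \eqref{small} hold}.
\]
Then Algorithm~\ref{alg:main} has the following properties.

{\bf (I)} It finds $p$ and $\ell$, and $\hat\tau_p=\tau_p$ after the blocks of $A$ are renumbered.

{\bf (II)} There are orthogonal matrices $D_j$ such that
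\[
\|\wht A_j-A_jD_j\|\le\frac{70\,\|A\|_2\,\|\underline{E}\|_2}{\sigma^2\,\omega_{\rm neq}}\,\sqrt{p_j},\qquad1\le j\le\ell .
\]
Consequently $\|\wht A-A\diag(D_1,\dots,D_\ell)\|\le70\|A\|_2\,\rho_0\|A\|$.

{\bf (III)} The number of operations is polynomial in $m$, $d$ and $\kappa$. In case {\rm(b)} it is polynomial in $m$ and $d$.
\end{theorem}

\begin{remark}
The error bound involves the actual noise, and neither $\delta$ nor $\omega_{\rm ir}$. The exponent $24$ affects only the noise threshold. For $\delta=0$, the theorem gives exact recovery of every unique solution.
\end{remark}

\begin{remark}\label{rem:compare}
Case (b) is the setting of \cite[Theorem 2.8]{CL}. Leaving aside the constants that depend on the output, that theorem tolerates $\rho$ of order $1/(\ell\sqrt{pd})$ and bounds the relative error by a quantity of order $\ell\sqrt{pd}\,\rho_0$. As $\ell\le d$, the dependence of \eqref{small} on the dimensions is no worse. The relative error in (II) is at most $70\sqrt\ell\,\rho_0$, which is smaller by a factor of order $\sqrt{\ell pd}$.
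\end{remark}

\section{Examples}\label{sec:ex}

The following examples are analytic; no numerical tests are reported.

\medskip
\noindent{\bf Example 1.}\quad
Let $U$ be the upper shift and $R$ the reversal matrix, both of order $k\ge2$. Consider the four symmetric matrices
\[
\diag(R,0),\qquad\diag(RU,0),\qquad\diag(0,R),\qquad\diag(0,RU).
\]
Here $\N(\mathcal{C})$ consists of the matrices $\diag(f_1(U),f_2(U))$ with polynomials $f_1,f_2$. The solution $((k,k),I)$ is unique, and \eqref{scalar} fails. The first and third matrices give $\omega_{\rm neq}\ge1$. For $X\in\R^{k\times k}$,
\[
R(UX-XU)=(RUX-X^\top RU)-(RX-X^\top R)U .
\]
Summing differences along diagonals shows that $X$ is within $k\|UX-XU\|$ of a polynomial in $U$. Hence $\omega_{\rm ir}\ge1/(2k)$, and Theorem~\ref{thm:main} applies to noise that is inverse polynomial in $k$.

By contrast, the element $\diag(2U,I+2U)$ has eigenvalues $0$ and $1$, yet a perturbation of norm at most $2\cdot4^{-k}$ creates the eigenvalue $1/2$. To see this, apply $2U-I/2$ to $(1,4^{-1},\dots,4^{1-k})^\top$. So a spectral gap in an element of $\N(\mathcal{C})$ need only survive exponentially small noise.

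Finally, replace $U$ in the second matrix by $U+te_ke_1^\top$ with $t>0$. Its eigenvalues are the $k$th roots of $t$, so by Section~\ref{sec:case} the first block splits exactly into $\lfloor k/2\rfloor+1$ blocks. An exact solver applied to these data returns a partition other than $(k,k)$, however small $t$ is. Some input such as $\delta$ is thus indispensable.

\medskip
\noindent{\bf Example 2.}\quad
The ratio $\|\underline{E}\|_2/\omega_{\rm neq}$ in Theorem~\ref{thm:main} cannot be avoided. Let $A=I$ and $\ell\ge2$. The value $\omega_{\rm neq}$ is attained by a matrix of norm one supported on two blocks $(j,k)$ and $(k,j)$. Changing the sign of one block gives $\Gamma$ with $\sum_i\|\Sigma_i\Gamma+\Gamma^\top\Sigma_i\|^2=\omega_{\rm neq}^2$. Replacing $A$ by $I+t\Gamma^\top$ changes the data by $\|\underline{E}\|_2\le\sqrt2\,t\omega_{\rm neq}+O(t^2)$, while the normalized diagonalizer moves by $t+O(t^2)$ modulo block transformations. Any method errs by at least $t/2-O(t^2)$ on one of these two explanations of the same input.

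\section{Conclusion}\label{sec:con}

Uniqueness, which is necessary for identification, is also sufficient for identification in polynomial time under inverse polynomial noise, with an error linear in the noise. Complex and defective blocks need no additional condition number. The exponent $24$ has not been optimized, and the threshold in case (a) is a theoretical guarantee rather than a practical one. The best exponent, and the behavior of the method in floating point arithmetic, are left open.

\begin{thebibliography}{99}
\bibitem{CL} Y.~Cai and P.~Li. Identification of matrix joint block diagonalization. \emph{AISTATS}, PMLR 130:1495--1503, 2021. Theorem numbers refer to arXiv:2011.01111.
\bibitem{CRL} Y.~Cai and R.-C.~Li. Perturbation analysis for matrix joint block diagonalization. arXiv:1703.00591.
\bibitem{CLiu} Y.~Cai and C.~Liu. An algebraic approach to nonorthogonal general joint block diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 38:50--71, 2017. arXiv:1607.00716.
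\bibitem{CGKMS} P.~Chandra, A.~Garg, N.~Kayal, K.~Mittal and T.~Sinha. Learning arithmetic formulas in the presence of noise: a general framework and applications to unsupervised learning. arXiv:2311.07284.
\bibitem{E} W.~Eberly. Decompositions of algebras over $\R$ and $\mathbb{C}$. \emph{Comput. Complexity}, 1, 1991.
\bibitem{FHH} L.~Fang, H.-L.~Huang and J.~Huang. Simultaneous block diagonalization of a set of symmetric matrices via congruence. arXiv:2503.01166.
\bibitem{FR} K.~Friedl and L.~R\'onyai. Polynomial time solutions of some problems in computational algebra. \emph{STOC}, 1985.
\bibitem{HK} H.~He and D.~Kressner. A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence. Preprint, 2024.
\bibitem{J} N.~Jacobson. \emph{Lie Algebras}. Interscience, 1962.
\bibitem{JRS} I.~Janovitz-Freireich, L.~R\'onyai and \'A.~Sz\'ant\'o. Approximate radical for clusters: a global approach using Gaussian elimination or SVD. arXiv:math/0702430.
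\bibitem{K} W.~Kahan. Spectra of nearly Hermitian matrices. \emph{Proc. Amer. Math. Soc.}, 48:11--17, 1975.
\bibitem{KL} C.~S.~Kenney and A.~J.~Laub. A hyperbolic tangent identity and the geometry of Pad\'e sign function iterations. \emph{Numer. Algorithms}, 7, 1994.
\bibitem{MM} T.~Maehara and K.~Murota. Algorithm for error-controlled simultaneous block-diagonalization of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 32, 2011.
\bibitem{S} F.~C.~Schweppe. Recursive state estimation: unknown but bounded errors and system inputs. \emph{IEEE Trans. Automat. Control}, 13, 1968.
\bibitem{W} J.~B.~Wilson. Decomposing $p$-groups via Jordan algebras. \emph{J. Algebra}, 322, 2009.
\end{thebibliography}

\newpage
\noindent{\bf\large Appendix}

\section{Preliminary}

We quote three known results and prove one perturbation bound.

\begin{lemma}[{Cai and Liu \cite[Theorem 2.5 and Remark 2.1]{CLiu}}]\label{lem:uniq}
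If \eqref{model} is the unique solution, then every element of $\N(\{\Sigma_i\})$ is $\tau_p$-block diagonal, and the spectrum of each of its diagonal blocks is one real number or one conjugate pair.
\end{lemma}

The cited result concerns square diagonalizers. It applies to $\{\Sigma_i\}$, whose unique solution is $(\tau_p,I)$, because a factorization $\Sigma_i=U\Sigma_i'U^\top$ gives $C_i=(AU)\Sigma_i'(AU)^\top$.

\begin{lemma}[{Jacobson \cite[Chapter II, Section 2]{J}}]\label{lem:jac}
If a set of nilpotent matrices of order $p$ is closed under $(X,Y)\mapsto XY+YX$, then it is simultaneously strictly triangularizable. In particular, every product of $p$ of its members is zero.
\end{lemma}

\begin{lemma}[Kahan \cite{K}]\label{lem:kahan}
Let $H$ be Hermitian and $F$ arbitrary. List the eigenvalues of $H$, and the real parts of the eigenvalues of $H+F$, in increasing order. Corresponding entries of the two lists differ by at most $\sqrt2\|F\|$.
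\end{lemma}

\begin{lemma}\label{lem:proj}
Let all eigenvalues of $\Gamma\in\PP$ be at distance at least $h>0$ from $c\in\R$. If $\|X-\Gamma\|_Z\le h/2$, then $\|\Lambda_c(X)-\Lambda_c(\Gamma)\|_Z\le2\off(X)/h$.
\end{lemma}

\begin{proof}
Let $G$ be the block diagonal part of $X^\sharp$. Both $G$ and $X^\sharp$ are within $h/2$ of the real diagonal matrix $\Gamma^\sharp$, whose blocks are scalar. Looking at each block gives $\Lambda_c(G)=\Lambda_c(\Gamma^\sharp)$. At $z=c+\mathrm{i}t$, the resolvents of $G$ and $X^\sharp$ have operator norm at most $2(h^2+t^2)^{-1/2}$. Their difference is $O(|z|^{-2})$, so the contour integral for the difference of the projectors may be taken along this line. By the resolvent identity, its norm is at most
\[
\frac1{2\pi}\int_{-\infty}^\infty\frac{4\off(X)}{h^2+t^2}\,dt=\frac{2\off(X)}h.\qedhere
\]
\end{proof}

\section{Proof}

\subsection{Proof of Theorem~\ref{thm:range}}

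First, $\sigma_{\min}(\underline{\Sigma})\ge\omega_{\rm neq}$. For $\ell=1$ this is the definition. Otherwise, let the only nonzero block of $\Gamma$ be $wz^\top$ in position $(j,k)$, where $j\ne k$ and $w,z$ are unit vectors. Then $\|\underline{\Sigma}^{(jj)}w\|=\|\LL(\{\Sigma_i\})\Gamma\|\ge\omega_{\rm neq}$, and the claim follows block by block.

Since $\underline{C}=(I_{2m}\otimes A)\underline{\Sigma}A^\top$, its row space is $\ran(A)$ and its $p$th singular value is at least $\sigma^2\omega_{\rm neq}>2\delta$. By Weyl's inequality, $p$ singular values of $\underline{\wtd C}$ exceed $\delta$ and the rest are at most $\epsilon$. Hence $\|\underline{C}(I-\wtd V\wtd V^\top)\|_2\le2\epsilon$. For an orthonormal basis matrix $V$ of $\ran(A)$, this gives $\|V^\top(I-\wtd V\wtd V^\top)\|_2\le2\rho_0$. Finally, $\sigma_{\min}(Z)\ge\sigma(1-4\rho_0^2)^{1/2}\ge\sigma/1.01$ and $\|Z\|_2\le\|A\|_2$.\qed

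\subsection{Proof of Theorem~\ref{thm:structure}}

{\bf (I)} For $X,Y\in\N$ and $B_i=Z\Sigma_iZ^\top$ we have $B_iXY=(YX)^\top B_i$, so $X\circ Y\in\N$. Also
\begin{equation}\label{change}
B_iX-X^\top B_i=Z\big(\Sigma_iX^\sharp-(X^\sharp)^\top\Sigma_i\big)Z^\top
\end{equation}
for every $X$. Thus $\sharp$ maps $\N$ onto $\N(\{\Sigma_i\})$, and Lemma~\ref{lem:uniq} applies. It gives the remaining claims, since an idempotent block with a single eigenvalue is $0$ or $I$.

{\bf (II)} We have $\N=\PP\oplus\N_0$, and the summands are orthogonal for the form $\tr(XY)$. By (I), for $\Gamma\in\PP$ and $W\in\N_0$,
\begin{equation}\label{signs}
\tr\Gamma^2=\sum_jp_ja_j(\Gamma)^2=\|\Gamma\|_Z^2,\qquad \tr W^2=-\sum_jp_jb_j(W)^2\le0 .
\end{equation}
A nilpotent $X\in\N$ lies in $\N_0$ and has $\tr X^2=0$. As the form is semidefinite on $\N_0$, such an $X$ is orthogonal to $\N_0$, hence to $\N$. So $X\in\N_1$. Conversely, if $X\in\N_1$, then $\tr X^k=\tr(XX^{k-1})=0$ for all $k\ge1$, and $X$ is nilpotent. Thus $\N_1$ is the set of nilpotent elements of $\N$.

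The identity $\tr((X\circ Y)V)=\tr(X(Y\circ V))$ gives $\N\circ\N_1\subset\N_1$, and so $\N_k\subset\N_1$ for $k\ge1$. For $W\in\N_0$, the element $W^2+\sum_jb_j(W)^2P_j$ is nilpotent, and therefore lies in $\N_1$. Polarization gives $\N_0\circ\N_0\subset\PP+\N_1$. Next, $P_j\N_1=P_j\circ\N_1\subset\N_1$, and $P_j(X\circ Y)=(P_jX)\circ Y$ gives $P_j\N_k\subset\N_k$. Elements of $\N_p$ are sums of products of $p$ elements of $\N_1$, so they vanish by Lemma~\ref{lem:jac}.

{\bf (III)} The operator $T$ vanishes on $\N^\perp$. By \eqref{signs}, its quadratic form is at least $\chi^{-2}\|\cdot\|^2$ on $\PP$, and is nonpositive on $\N_0\oplus\N^\perp$. The minimax principle gives the claim on eigenvalues, and \eqref{signs} gives the bound on $\tr X^2$. For $X=\Gamma+W$ put
\[
s(X)^2=\tr\Gamma^2-\tr W^2=\sum_jp_j\big(a_j(X)^2+b_j(X)^2\big)=\sum_i|\lambda_i|^2 .
\]
For $V\in\N$, the Cauchy--Schwarz inequality on the two summands yields $|\tr(XV)|\le s(X)s(V)$. Schur's inequality gives $s(V)\le\|V\|$. Hence $\|TX\|\le s(X)$.\qed

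\subsection{Proof of Theorem~\ref{thm:count}}

{\bf (I)} Put $\omega=\min\{\omega_{\rm ir},\omega_{\rm neq}\}$. For any $X$, let $X^\flat$ be its orthogonal projection onto $\N$ for the norm $\|\cdot\|_Z$. Since $p_ja_j(X)=\langle P_j^\sharp,X^\sharp\rangle$, this projection preserves each $a_j$. The map $\LL(\{\Sigma_i\})$ sends the block diagonal part and the remaining part of a matrix to orthogonal tuples. Thus \eqref{change} and $\sigma_{\min}(Z)^2\ge\sigma^2/2$ give
\begin{equation}\label{lower}
\|\LL(\mathcal{B})X\|\ge\sigma_{\min}(Z)^2\max\big\{\omega\|X-X^\flat\|_Z,\ \omega_{\rm neq}\off(X)\big\},
\end{equation}
and the nonzero singular values of $\LL(\mathcal{B})$ are at least $\gamma=\sigma^2\omega/(2\chi)>4\delta$.

We have $\|\LL(\wtd{\mathcal{B}})-\LL(\mathcal{B})\|_2\le2\epsilon$. So $\LL(\wtd{\mathcal{B}})$ has $\dim\N$ singular values at most $2\epsilon$, and the others exceed $\gamma/2>2\delta$. This gives $\dim\wtd\N=\dim\N$ and $\hat\eta\le4\delta/\gamma=\eta$. For $X\in\wtd\N$ we get $\|\LL(\mathcal{B})X\|\le4\epsilon\|X\|$, and \eqref{near} follows from \eqref{lower}. For $X\in\N$ we get $\|\LL(\wtd{\mathcal{B}})X\|\le2\delta\|X\|$, and hence $\|X-\wtd\Pi X\|\le\hat\eta\|X\|$. As the dimensions agree, $\|\wtd\Pi-\Pi\|_2\le\hat\eta$, and then $\|\wtd T-T\|_2\le2\hat\eta$.

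{\bf (II)} By \eqref{small}, $4\eta\le0.03\chi^{-2}$. The count follows from Weyl's inequality and Theorem~\ref{thm:structure}(III). A unit matrix $X$ in the span of $X_1,\dots,X_\ell$ satisfies $\tr X^2=\langle X,\wtd TX\rangle\ge\chi^{-2}-2\eta$ and
\[
|\tr X^2-\tr(X^\flat)^2|\le2\|X\|_Z\|X-X^\flat\|_Z\le2\eta .
\]
Therefore $\sum_jp_ja_j(X)^2\ge\tr(X^\flat)^2\ge1/(4\chi^2)$. In other words, the square matrix $[\sqrt{p_j}\,a_j(X_t)]_{j,t}$ has least singular value at least $1/(2\chi)$. Apply its transpose to $e_j/\sqrt{p_j}-e_k/\sqrt{p_k}$, a vector of length at least $2/\sqrt p$. For some $t$ we obtain
\[
|a_j(X_t)-a_k(X_t)|\ge(\chi\sqrt{p\ell})^{-1}=\ell g .
\]
The values $a_i(X_t)$ cut the interval between these two into fewer than $\ell$ pieces, and one piece has length at least $g$.\qed

\subsection{Proof of Theorem~\ref{thm:sign}}

Put $\mu=K^{-23}$, $\theta=K^{-10}$ and $M_0=X^\flat-cI\in\N$. Then $\|M-M_0\|\le\eta$ and $\|M\|_2,\|M_0\|_2\le4$. The eigenvalues $\lambda_j,\bar\lambda_j$ of the $j$th block of $M_0^\sharp$ have real part $a_j(X)-c$. By \eqref{adm}, $g\ge1/(\chi p^2)\ge10^4\chi K^{-2}$. So every eigenvalue $\lambda$ of $M_0$ satisfies
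\begin{equation}\label{gap}
\big||1+\lambda|-|1-\lambda|\big|=\frac{4|\operatorname{Re}\lambda|}{|1+\lambda|+|1-\lambda|}\ge\frac g{10}\ge10^3\chi K^{-2}.
\end{equation}

\noindent{\bf Step 1: a rational approximation.}
Let $\varphi_\zeta(z)=(1+z)-\zeta(1-z)$ and
\[
r(z)=\frac1n\sum_{\zeta^n=1}\frac{1+z}{\varphi_\zeta(z)}=\frac{(1+z)^n}{(1+z)^n-(1-z)^n}.
\]
By \eqref{gap}, the ratio of the smaller to the larger of $|1\pm\lambda|$ is at most $1-200K^{-2}$. Since $n=K^3$, all eigenvalues of $r(M_0)-P\in\N$ have modulus at most $2e^{-200K}$. Theorem~\ref{thm:structure}(III) gives
\begin{equation}\label{rat}
\|T(r(M_0)-P)\|\le2\sqrt p\,e^{-200K}\le\theta/8 .
\end{equation}

\noindent{\bf Step 2: a small inverse modulo the radical.}
Work in the complexification $\N_{\mathbb{C}}$, and let $\equiv$ denote congruence modulo the complexification of $\N_1$. Both $\N_{\mathbb{C}}$ and $\equiv$ are preserved by $\circ$. They are therefore preserved by products of commuting elements, and by the operation $GVG=2G\circ(G\circ V)-G^2\circ V$.

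Fix $\zeta$ and put $D_0=\varphi_\zeta(M_0)$. By \eqref{gap}, $|\varphi_\zeta(\lambda)|\ge10^3\chi K^{-2}$ on the spectrum of $M_0$. So $D_0^{-1}$ exists, and it lies in $\N_{\mathbb{C}}$ because it is a polynomial in $M_0$. Write $M_0=\Gamma+W$ with $\Gamma\in\PP$ and $W\in\N_0$. Theorem~\ref{thm:structure}(II) gives
\[
\varphi_\zeta(\Gamma+W)\varphi_\zeta(\Gamma-W)=\varphi_\zeta(\Gamma)^2-(1+\zeta)^2W^2\equiv\sum_j\varphi_\zeta(\lambda_j)\varphi_\zeta(\bar\lambda_j)P_j .
\]
Consequently the element
\[
G=\varphi_\zeta(\Gamma-W)\sum_j\frac{P_j}{\varphi_\zeta(\lambda_j)\varphi_\zeta(\bar\lambda_j)}
\]
commutes with $M_0$ and satisfies $D_0G\equiv I$. Hence $G\equiv D_0^{-1}$. We have $\|\Gamma-W\|_2=\|2\Gamma-M_0\|_2\le12\chi$, so
\[
\|G\|_2\le26\chi\cdot\chi\,(10^3\chi K^{-2})^{-2}\le10^{-4}K^4 .
\]

\noindent{\bf Step 3: the least squares problem.}
Define
\[
\wtd\Phi(Y)=\wtd T\big(D(\wtd\Pi Y)D-D(I+M)\big),\qquad
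\Phi(Y)=T\big(D_0(\Pi Y)D_0-D_0(I+M_0)\big).
\]
We have $\|D\|_2,\|D_0\|_2\le10$ and $\|D-D_0\|\le2\eta$. Changing one factor at a time gives
\[
\|\wtd\Phi(Y)-\Phi(Y)\|\le340\eta\|Y\|+120\eta\sqrt p\le\mu(\|Y\|+\sqrt p).
\]
The matrix $Y_*=G(I+M_0)$ satisfies $\Phi(Y_*)=0$ and $\|Y_*\|\le5\sqrt p\,\|G\|_2\le10^{-5}K^5$. The objective $\|\wtd\Phi(Y)\|^2+\mu^2\|Y\|^2$ is therefore at most $\mu^2K^{10}$ at $Y_*$. It follows that $\|Y_\zeta\|\le K^5$, $\|\wtd\Phi(Y_\zeta)\|\le\mu K^5$ and $\|\Phi(Y_\zeta)\|\le3\mu K^5$.

Let $R=D_0(\Pi Y_\zeta)D_0-D_0(I+M_0)\in\N_{\mathbb{C}}$, so that $TR=\Phi(Y_\zeta)$. For every $V\in\N_{\mathbb{C}}$,
\[
\tr\big((\Pi Y_\zeta-D_0^{-1}(I+M_0))V\big)=\tr(R\,D_0^{-1}VD_0^{-1})=\tr(R\,GVG).
\]
Maximizing the modulus over $\|V\|=1$ yields
\[
\|T(Y_\zeta-D_0^{-1}(I+M_0))\|\le\|G\|_2^2\,\|TR\|\le3\cdot10^{-8}\mu K^{13}\le\theta/8 .
\]
Average over $\zeta$, take real parts and use \eqref{rat}. This gives $\|T(\bar Y-P)\|\le\theta/4$. Since $\|\bar Y\|\le K^5$ and $\|P\|\le K$, replacing $T$ by $\wtd T$ adds at most $2\eta(K^5+K)\le\theta/4$.\qed

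\subsection{Proof of Theorem~\ref{thm:lift}}

For $0\le t\le p$, let $q_t$ be the quadratic part of $f_t$ and put $\KK_t=\{\Delta:q_t(\Delta)\le1\}$. In terms of the basis chosen at step $t$, this ellipsoid is $\{\sum_au_aH_a:\|u\|\le1\}$. We show that it always contains $P-Y_t$, and that it lies close to $\N_t$.

\medskip
\noindent{\bf Step 1: the ellipsoids contain the error.}
Since $\|P\|\le\chi\sqrt p\le K/100$ and $\|P-\wtd\Pi P\|\le\eta K\le\theta/4$, we have $f_0(P)\le1/2$. Suppose that $f_t(P)\le1$. As $f_t\ge0$, we get $P-Y_t\in\KK_t$, say $P-Y_t=\sum_au_aH_a$ with $\|u\|\le1$. By \eqref{identity}, the choice $w_{ab}=u_au_b$ gives $\psi_t(P-2Y_t\circ P+Y_t^2)\le1$. Hence $f_{t+1}(P)\le1$. By induction,
\begin{equation}\label{contain}
\pm(P-Y_t)\in\KK_t,\qquad0\le t\le p .
\end{equation}

\noindent{\bf Step 2: all ellipsoids lie close to $\N_0$.}
Let $\Delta\in\KK_t$. Since $q_t\ge q_0$, we have $\|\Delta\|\le K$, $\|\Delta-\wtd\Pi\Delta\|\le\theta$ and $\|\wtd T\Delta\|\le\theta$. Because $2\eta K\le\theta$, both $\|\Delta-\Pi\Delta\|$ and $\|T\Delta\|$ are at most $2\theta$. For $\Gamma=\sum_ja_j(\Pi\Delta)P_j$,
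\[
\chi^{-2}\|\Gamma\|^2\le\|\Gamma\|_Z^2=\langle\Gamma,T\Delta\rangle\le2\theta\|\Gamma\| .
\]
As $\Pi\Delta-\Gamma\in\N_0$, we conclude that
\begin{equation}\label{level0}
\dist(\Delta,\N_0)\le\beta_0:=4\chi^2\theta .
\end{equation}

\noindent{\bf Step 3: one iteration.}
Put $h=4p\chi^2$. Let $k\ge0$ and $t<p$, and suppose that
\begin{equation}\label{prod}
\dist(U\circ V,\ \PP+\N_{k+1})\le b\qquad\text{for all }U,V\in\KK_t\cup\KK_{t+1}.
\end{equation}
We claim that
\begin{equation}\label{step}
\dist(\Delta,\N_{k+1})\le h(b+\beta_0)\qquad\text{for all }\Delta\in\KK_{t+1}.
\end{equation}
Such a $\Delta$ satisfies $\psi_t(\Delta-2Y_t\circ\Delta)\le2$. Take a minimizing array $w$ in the definition of $\psi_t$, and diagonalize its symmetric part. This is a matrix of order $p^2$ and norm at most $\sqrt2$. With $S=I-2P$, we obtain
\[
S\circ\Delta=2(Y_t-P)\circ\Delta+\sum_i\alpha_iU_i^2+R,\qquad
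U_i\in\KK_t,\quad\sum_i|\alpha_i|\le\sqrt2\,p,\quad\|R\|\le\sqrt2\,\theta .
\]
By \eqref{contain} and \eqref{prod}, $S\circ\Delta$ is within $4pb+2\theta$ of $\PP+\N_{k+1}$.

Consider the linear map $\Xi(Y)=S\big(Y-\sum_ja_j(Y)P_j\big)$. The matrix $S^\sharp$ is diagonal with entries $\pm1$. So $\Xi$ and $Y\mapsto\Xi(S\circ Y)$ are contractions for $\|\cdot\|_Z$, and both have operator norm at most $\chi^2$ for $\|\cdot\|$. By Theorem~\ref{thm:structure}, $\Xi$ maps $\PP+\N_{k+1}$ into $\N_{k+1}$, and $\Xi(S\circ W)=W$ for $W\in\N_0$. Hence \eqref{level0} gives $\|\Delta-\Xi(S\circ\Delta)\|\le(1+\chi^2)\beta_0$, and
\[
\dist(\Delta,\N_{k+1})\le(1+\chi^2)\beta_0+\chi^2(4pb+2\theta)\le h(b+\beta_0).
\]

\noindent{\bf Step 4: the error does not accumulate.}
Set
\[
\beta_1=3hK\beta_0,\qquad\beta=4hK\beta_1=768p^2\chi^6K^{-8}.
\]
By \eqref{adm}, $\beta\le K^{-2}$ and $h\beta=3072p^3\chi^8K^{-8}\le1/4$.

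Replacing $U$ and $V$ by their orthogonal projections onto $\N_0$ changes $U\circ V$ by at most $2K\beta_0$. Since $\N_0\circ\N_0\subset\PP+\N_1$, condition \eqref{prod} holds for $k=0$ with $b=2K\beta_0$. Therefore
\begin{equation}\label{level1}
\dist(\Delta,\N_1)\le\beta_1\qquad\text{for all }\Delta\in\KK_t,\ t\ge1 .
\end{equation}
We now prove, by induction on $k\ge1$, that
\begin{equation}\label{levelk}
\dist(\Delta,\N_k)\le\beta\qquad\text{for all }\Delta\in\KK_t,\ k\le t\le p .
\end{equation}
The case $k=1$ follows from \eqref{level1}. Assume \eqref{levelk}, and let $k\le t<p$ and $U,V\in\KK_t\cup\KK_{t+1}$. Decompose orthogonally $U=U_k+U'+u$, with $U_k\in\N_k$, $U'\in\N_1\cap\N_k^\perp$ and $u\in\N_1^\perp$. Then
\[
\|U_k\|\le K,\qquad\|U'+u\|\le\beta,\qquad\|u\|\le\beta_1 .
\]
Decompose $V$ in the same way, and expand:
\[
U\circ V=\big[U_k\circ(V_k+V')+U'\circ V_k\big]+U_k\circ v+u\circ V_k+(U'+u)\circ(V'+v).
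\]
The bracket lies in $\N_1\circ\N_k=\N_{k+1}$. So \eqref{prod} holds with $b=2K\beta_1+\beta^2$; the error $\beta$ of the previous level enters only through its square. Now \eqref{step} gives, for $\Delta\in\KK_{t+1}$,
\[
\dist(\Delta,\N_{k+1})\le h(2K\beta_1+\beta_0)+h\beta^2\le\tfrac34\beta+\tfrac14\beta=\beta .
\]
This completes the induction. Since $\N_p=\{0\}$, \eqref{contain} and \eqref{levelk} give $\|Y_p-P\|\le\beta\le K^{-2}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Theorems~\ref{thm:range} and~\ref{thm:count}, the algorithm finds $p$ and $\ell$, and it uses (R1) exactly when \eqref{scalar} holds. In particular, (a) holds whenever (R2) is used.

Say that an idempotent $Q$ \emph{represents} a block idempotent $P$ if $\|Q-P\|_Z\le1/(20\chi^2)$. In that case they have the same rank, because a nonzero vector in the range of one and the kernel of the other would force $\|Q^\sharp-P^\sharp\|_2\ge1$. Say that $P$ \emph{separates} $j$ and $k$ if exactly one of $P_j,P_k$ occurs in it.

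\medskip
\noindent{\bf Step 1: rounding.}
For a block idempotent $P$ of rank $s$, we claim that
\begin{equation}\label{round}
\|Y-P\|_Z\le\frac3{20\chi^2}\quad\Longrightarrow\quad\|\Lambda(\wtd\Pi Y)-P\|_Z\le40\chi\rho_0\sqrt{\max\{s,1\}} .
\end{equation}
Indeed, $\|\wtd\Pi Y-P\|\le\|Y-P\|+\eta\|P\|$, so $\|\wtd\Pi Y-P\|_Z\le3/20+8\chi^3\rho\sqrt p\le1/4$. Thus $\|\wtd\Pi Y\|\le\chi(\sqrt s+1/4)$. Lemma~\ref{lem:proj} with $c=h=1/2$, together with \eqref{near}, gives \eqref{round}. By \eqref{small}, $40\chi\rho_0\sqrt p\le1/(20\chi^2)$, so $\Lambda(\wtd\Pi Y)$ represents $P$.

\medskip
\noindent{\bf Step 2: the candidates.}
We show that the sequence of candidates has an initial segment with two properties: each of its members represents a block idempotent, and every pair $j\ne k$ is separated by one of these block idempotents.

For (R1), take the candidates whose gaps have length at least $3g/4$. Here $X_t^\flat\in\PP$. By \eqref{near} and Lemma~\ref{lem:kahan}, the sorted real parts of the eigenvalues of $X_t$ differ by at most $12\rho\le g/8$ from the sorted values $a_j(X_t)$, counted $p_j$ times each. So the midpoint $c$ of a selected gap is at distance at least $g/4$ from every $a_j(X_t)$. Lemma~\ref{lem:proj} with $h=g/4$, and \eqref{small}, give
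\[
\|\Lambda_c(X_t)-\Lambda_c(X_t^\flat)\|_Z\le64\rho/g\le1/(20\chi^2).
\]
Conversely, two consecutive values $a_i(X_t)$ at distance at least $g$ produce a selected gap whose midpoint lies between them. Theorem~\ref{thm:count}(II) now gives the second property.

For (R2), let $K_*$ be the least power of two with $K_*\ge100p\chi$. Then $K_*\le202p\kappa$, and (a) gives
\[
340\eta\le2748\kappa(250p\kappa)^{-24}\le(202p\kappa)^{-23}.
\]
So $K_*$ is admissible. Take the candidates produced with $K\le K_*$.

Let $X\in\wtd\N$ pass the test \eqref{test}, and put $X_0=\Pi X$. Then $\|X-X_0\|\le\eta K$, $\|X_0\|\le K$ and $\|X_0^2-X_0\|\le1/8+3K^2\eta\le3/16$. Each eigenvalue of $X$ or $X_0$ satisfies $|\lambda(\lambda-1)|<1/4$, so it is at distance less than $1/2$ from $0$ or from $1$. Both $\Lambda(X)$ and $\Lambda(X_0)$ are therefore integrals over the circle $|z-1|=1/2$. On this circle $|z(z-1)|\ge1/4$, and the identity
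\[
(zI-X)\big((z-1)I+X\big)=z(z-1)I-(X^2-X)
\]
bounds the resolvent of $X$ by $16(K+1/2)\le24K$. The same holds for $X_0$. Hence
\[
\|\Lambda(X)-\Lambda(X_0)\|_Z\le\tfrac12\chi(24K)^2\eta K\le\chi K_*^{-20}\le1/(20\chi^2).
\]
As $\Lambda(X_0)$ is an idempotent of $\N$, the first property holds.

For the second, take $K=K_*$ and the index $t$ and interval given by Theorem~\ref{thm:count}(II). The interval lies in $[-2,2]$, because $|a_i(X_t)|\le\|X_t^\flat\|_2\le1+\eta$. Some grid point $c$ is within $K^{-2}\le g/4$ of its midpoint. Theorems~\ref{thm:sign} and~\ref{thm:lift} then give $\|Y_p-P\|\le K^{-2}$ for a block idempotent $P$ that separates $j$ and $k$. The matrix $X=\wtd\Pi Y_p$ satisfies $\|X-P\|\le2K^{-2}$. So $\|X\|\le K$ and $\|X^2-X\|\le(2\chi+2)\cdot2K^{-2}\le1/8$, and the test is passed. Also $\|X-P\|_Z\le1/4$. By Lemma~\ref{lem:proj} and \eqref{near}, $\|\Lambda(X)-P\|_Z\le32\rho K\le1/(20\chi^2)$, as required.

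\medskip
\noindent{\bf Step 3: the loop.}
Suppose that $F$ and $Q$ represent $P$ and $P'$. Since $P^\sharp$ and $(P')^\sharp$ are orthogonal projectors, $FQ$ and $F-FQ$ are within $3/(20\chi^2)$ of $PP'$ and $P-PP'$ in the norm $\|\cdot\|_Z$. By Step~1, the two matrices computed in the loop represent $PP'$ and $P-PP'$. Each is zero exactly when the block idempotent it represents is zero.

By induction, the list represents a set partition of $\{1,\dots,\ell\}$, which each candidate of the initial segment refines. By Step~2 the loop ends within that segment, and all parts are then singletons. After renumbering, \eqref{round} gives
\begin{equation}\label{Fj}
\|F_j-P_j\|_Z\le40\chi\rho_0\sqrt{p_j},\qquad\operatorname{rank}F_j=p_j .
\end{equation}
For $\ell=1$ this holds because $F_1=I=P_1$. This proves (I).

Rule (R1) has at most $\ell p$ candidates. Rule (R2) calls Algorithms~\ref{alg:sign} and~\ref{alg:lift} $O(\ell K_*^2)$ times. Each pair of calls solves at most $K_*^3+p+1$ least squares problems, of size polynomial in $p$. The remaining steps are polynomial in $m$ and $d$. This proves (III).

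\medskip
\noindent{\bf Step 4: the final correction.}
Let $U_j$ be the $j$th block column of $(F_j^\sharp)^\top$, and let $U=[U_1,\dots,U_\ell]$. By \eqref{Fj} and \eqref{small},
\[
\|U-I\|\le40\chi\rho_0\sqrt p\le0.027\kappa^{-2}.
\]
The singular values of $\wtd V^\top A_j$ lie in $[1-2\rho_0,1]$, and $\|Z\|_2\le\kappa$. So those of $ZU_j$ lie in $[0.97,1.03]$. Since $F_j^\top Z=Z(F_j^\sharp)^\top$, the columns of $ZU_j$ form a basis of $\ran(F_j^\top)$. It follows that $\wht Z=ZW$ with $W=UD'$, where $D'$ is block diagonal with singular values in $[1/1.03,1/0.97]$. The singular values of $W$ lie in $[0.94,1.06]$.

Thus $\{\wht Z^{-1}\wtd B_i\wht Z^{-\top}\}$ is a perturbation of $\mathcal{B}'=\{W^{-1}\Sigma_iW^{-\top}\}$, and the stacked perturbation has operator norm at most $\epsilon\|\wht Z^{-1}\|_2^2\le1.2\epsilon/\sigma^2$. As in the proof of Theorem~\ref{thm:count}, every $X$ in the range of $\wht\Pi$ satisfies $\|\LL(\mathcal{B}')X\|\le4.8\epsilon\sigma^{-2}\|X\|$.

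Now replace $Z$ by $W^{-1}$, whose condition number $\chi'$ is at most $1.13$. Since $4.8\cdot1.06^2<8$, inequality \eqref{lower} shows that \eqref{near} holds for the range of $\wht\Pi$ and the space $\N(\mathcal{B}')$. These spaces have the same dimension, so their projectors differ by at most $8\chi'\rho$. Also $8(\chi')^3\rho\sqrt p\le1/10$. These are the only facts used to prove \eqref{round}, so that implication holds with $W^{-1},\chi',\wht\Pi$ in place of $Z,\chi,\wtd\Pi$. Its hypothesis holds for $Y=I^{(j)}$, because
\[
\|W^{-\top}I^{(j)}W^\top-I^{(j)}\|=\|U^{-\top}(I^{(j)}U^\top-U^\top I^{(j)})\|\le\frac{0.027}{0.973}\le\frac3{20(\chi')^2}.
\]
Hence the idempotent $G_j=W^{-\top}\wht F_jW^\top$ satisfies $\|G_j-I^{(j)}\|\le46\rho_0\sqrt{p_j}<1$, and it has rank $p_j$.

Since $\wht Z\wht F_j^\top=ZG_j^\top W$, we have $\ran(\wht A_j)=\ran(\wtd VZG_j^\top)$. By Theorem~\ref{thm:range}, the $j$th block column of $\wtd VZG_j^\top$ is within $(46\|A\|_2+2)\rho_0\sqrt{p_j}$ of $A_j$. Therefore
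\[
\|(I-\wht A_j\wht A_j^\top)A_j\|\le48\|A\|_2\,\rho_0\sqrt{p_j}.
\]
Let $D_j$ be an orthogonal polar factor of $A_j^\top\wht A_j$, and let $s_i\in[0,1]$ be the singular values of $A_j^\top\wht A_j$. Then
\[
\|\wht A_j-A_jD_j\|^2=2\sum_i(1-s_i)\le2\sum_i(1-s_i^2)=2\|(I-\wht A_j\wht A_j^\top)A_j\|^2 .
\]
As $48\sqrt2<70$, this proves the first bound of (II). The second follows by summing squares, since $\|A\|^2=p$.\qed

\end{document}
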